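# On the Shannon Cipher System with a Very Noisy Key and Two–Way Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Shannon cipher system whose key travels over a secure discrete memoryless channel. The receiver holds confidential side information and may take part in a public discussion of unlimited rate. The sources are finite and memoryless, and their normalized leakage must vanish. When the discussion is one–way, it is optimal to deliver the key reliably. We show that when it is two–way, a noiseless key channel is the least useful one for a given total capacity.

For every distortion level above the minimum, and every bound on the size of the channel input alphabet, all sufficiently noisy channels are nearly optimal. The total capacity they require tends to the conditional rate–distortion function, which is a lower bound for every channel. A noiseless channel requires the interactive rate–distortion function. This is larger exactly when there is a Wyner–Ziv rate loss, and it can be larger by an arbitrary factor.

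For each fixed channel, we also find how much perfect key a single use can replace, in the supremum over sources and distortion measures. The answer is Wyner's common information between input and output, maximized over the input distribution. Finally, in the same very noisy limit, the approximate secret simulation of any two–party transformation costs exactly the mutual information that it creates.

## 1 Introduction

In Shannon's cipher system [1], and in its rate–distortion version [2], the two legitimate parties hold identical keys. Merhav [3] asked what happens when the key must cross a secure but noisy channel, and in particular whether anything is gained by leaving the two copies mismatched. His answer was a separation theorem: one should deliver the key reliably, compress the source, and apply a one–time pad. The key channel then matters only through its capacity. Identical keys are also the starting point of later work on receivers with side information [4], [5].

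In this paper we return to Merhav's question with two changes in the model. The receiver, Bob, has data $S^N$ of his own, which must be concealed along with the plaintext $U^N$ of the sender, Alice. Also, the public channel runs in both directions. The distortion may depend on both sources, so that approximate computation of a function is a special case. Interactive computation in the presence of an eavesdropper goes back to Orlitsky and El Gamal [6].

Separation still suggests a strategy: deliver the key reliably and encrypt every message of an optimal interactive source code. This consumes a total capacity of $R_\infty(D)$ per source symbol, where $R_\infty$ is the interactive rate–distortion function [7], [8].

A small example shows why one might hope for more. Alice has $m$ bits, and Bob wants the one whose position is $S$. Suppose that the key channel takes $m$ random bits and erases all but one, in a random position. Bob announces the cyclic shift that moves this position to $S$. Alice announces the modulo–2 sum of her string and the shifted key. Bob recovers his bit, and the two announcements are independent of $(U,S)$. The capacity spent is one bit, whereas identical keys would need a length of order $\log m$ (Section 4.2). This is the familiar construction of oblivious transfer from erasures [9], [10]; see also the one–time truth tables of [11].

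The example seems to depend on Bob's knowing which key symbols are reliable. A binary symmetric channel gives him no such knowledge, and the usual ways of manufacturing erasures from it waste part of its capacity. We show, nevertheless, that the effect is universal:

1. Every sufficiently noisy channel, with a bounded input alphabet, needs a total capacity only slightly above the conditional rate–distortion function $R_{U|S}(D)$. This is what would be needed if Alice knew Bob's data, and no channel needs less.
2. For a fixed channel, the largest possible advantage over separation is the ratio between its maximal Wyner common information [12] and its capacity.
3. In the very noisy limit, the secret simulation of any two–party transformation costs the mutual information that it adds.

The first two statements concern distortion levels above the minimum and vanishing normalized leakage. In the third, the simulation error tends to zero together with the capacity of a channel use. The public rate is unrestricted throughout.

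The scheme behind the first result makes no attempt to reconcile the keys. Bob publishes his channel output, hidden among decoys. Alice answers every candidate, truthfully if it looks related to her channel input and usually falsely otherwise. The main step is to prove that, for a very noisy channel, the pattern of truthful answers looks like independent coin tosses even to someone who sees all the candidates. The decoys are reminiscent of [13], and their analysis is a second–moment soft–covering argument (cf. [14]). The independence property is a form of quasirandomness [15]. The converse parts use the standard monotonicity argument of [16], [17], and the interpretation of common information as a cost of secret simulation [12], [18].

Section 2 defines the problem. Section 3 states and proves the first two results. Section 4 contains their consequences, the third result, and the questions left open.

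## 2 Notation Conventions and Problem Definition

Random variables are written in capitals and their alphabets in calligraphic letters. All alphabets are finite. Logarithms are natural, $h(\cdot)$ is the binary entropy function, and $[m]=\{1,\ldots,m\}$. The distance between two laws is their total variation distance.

If the laws of $(\Theta,F)$ and $(\Theta',F')$ are within distance $\delta$, and $\Theta,\Theta'$ take values in a set of size $\Lambda$, then

$$|H(\Theta|F)-H(\Theta'|F')|\le \ln 2+\delta\ln\Lambda. \tag{1}$$

To see this, couple the two pairs optimally and condition on the indicator that they differ.

The pairs $(U_i,S_i)$ are i.i.d. Alice observes $U^N$ and Bob observes $S^N$. The *key channel* is a discrete memoryless channel $P_{Y|X}$ from Alice to Bob, of capacity $C>0$. The eavesdropper sees neither its input nor its output.

An $(N,n)$ *code* is a fixed finite sequence of steps. Of these, $n$ are uses of the key channel, and the rest are public messages in either direction. Each channel input or message is a function of its sender's observations so far and of that sender's private randomness. The list of public messages is denoted by $F$. At the end, Bob outputs $V^N$.

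Given $d:\mathcal U\times\mathcal S\times\mathcal V\to[0,d_{\max}]$, the *distortion* of the code is $\frac1N\sum_i Ed(U_i,S_i,V_i)$. Its *leakage* is $I(U^N,S^N;F)$.

A number $\lambda$ is *achievable* at level $D$ if, for every $\epsilon>0$, there is an $(N,n)$ code such that:

1. $n\le N(\lambda+\epsilon)$;
2. the distortion is at most $D+\epsilon$;
3. the leakage is at most $N\epsilon$.

The last requirement says that the equivocation is asymptotically maximal. Let $\lambda^*(D)$ be the infimum of the achievable $\lambda$. Then $\lambda^*(D)C$ is the total key capacity needed per source symbol. We always assume that

$$D>D_{\min}\triangleq E\min_v d(U,S,v).$$

Three rate–distortion functions will appear. In each, the optimization is subject to $Ed(U,S,V)\le D$.

- The conditional function [19] is $R_{U|S}(D)=\min I(U;V|S)$. It is the optimal rate when both terminals know $S^N$.
- The Wyner–Ziv function [20] is $R_{\rm WZ}(D)=\min I(U;T|S)$, where $T\to U\to S$ is a Markov chain and $V$ is a function of $(S,T)$.
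- The interactive function is $R_\infty(D)=\inf\,[I(U;T|S)+I(S;T|U)]$, where $T$ is the public transcript of a $(1,0)$ code.

All three are convex, hence continuous for $D>D_{\min}$, and $R_{U|S}\le R_\infty\le R_{\rm WZ}$.

We use the following known facts about codes with $n=0$ and transcript $T$ [7], [8], [21]. For every $R>R_\infty(D)$, there is such a code with distortion at most $D$ and $H(T)\le NR$. Every such code with distortion at most $D$ satisfies

$$NR_\infty(D)\le I(U^N;T|S^N)+I(S^N;T|U^N)\le I(U^N,S^N;T). \tag{2}$$

If $U$ and $S$ are independent, then Alice's and Bob's variables are independent given $T$, and the second inequality in (2) is an equality.

Finally, the maximal Wyner common information of the key channel is

$$C_{\rm W}\triangleq\sup_{P_X}\ \min_{X\to Z\to Y} I(X,Y;Z).$$

It satisfies $C\le C_{\rm W}\le\max_{P_X}H(Y)$.

## 3 Main Results

**Theorem 1.** *Fix the source, the distortion measure and $D>D_{\min}$.*

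*(a) Every key channel satisfies $\lambda^*(D)\,C\ge R_{U|S}(D)$.*

*(b) For every integer $a$ and every $\epsilon>0$, there is $c_0>0$ such that every key channel with at most $a$ input letters and $0<C\le c_0$ satisfies*

$$\lambda^*(D)\,C\le R_{U|S}(D)+\epsilon .$$

*One public message in each direction suffices.*

**Theorem 2.** *Fix a key channel with $C>0$.*

*(a) For every source, distortion measure and $D>D_{\min}$,*

$$\frac{R_\infty(D)}{C_{\rm W}}\le\lambda^*(D)\le\frac{R_\infty(D)}{C}.$$

*(b) The supremum of $R_\infty(D)/\lambda^*(D)$, over all finite sources, distortion measures and levels $D>D_{\min}$ with $R_\infty(D)>0$, equals $C_{\rm W}$.*

A noiseless channel has $C_{\rm W}=C$, so it requires exactly $R_\infty(D)$. The required capacity therefore always lies between $R_{U|S}(D)$ and $R_\infty(D)$. Noiseless channels attain the upper end, and very noisy channels approach the lower end. The threshold $c_0$ depends neither on the output alphabet nor on the form of the noise.

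The rest of this section proves the two theorems, starting with the converse parts.

### 3.1 The Converse Parts

Consider an $(N,n)$ code with distortion at most $D+\epsilon$ and leakage at most $N\epsilon$.

*Proof of Theorem 1(a).* At any stage, let $\mathsf A$ consist of Alice's source and private randomness. Let $\mathsf B$ consist of Bob's source, private randomness and channel outputs, and let $\mathsf F$ be the messages sent so far.

Initially, $I(\mathsf A;\mathsf B|\mathsf F)=NI(U;S)$. A public message is a function of $(\mathsf A,\mathsf F)$ or of $(\mathsf B,\mathsf F)$, so it cannot increase this quantity. The $t$-th channel use increases it by

$$I(\mathsf A;Y_t|\mathsf B,\mathsf F)\le I(X_t;Y_t)\le C,$$

because $(\mathsf A,\mathsf B,\mathsf F)\to X_t\to Y_t$ is a Markov chain. At the end, therefore,

$$I(\mathsf A;\mathsf B|F)\le NI(U;S)+nC. \tag{3}$$

It follows that

$$
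\begin{aligned}
NR_{U|S}(D+\epsilon)&\le I(U^N;V^N|S^N)\\
&= I(U^N;S^N,V^N)-NI(U;S)\\
&\le I(U^N;F)+I(U^N;S^N,V^N|F)-NI(U;S)\\
&\le N\epsilon+nC .
\end{aligned}\tag{4}
$$

The first line uses memorylessness and convexity. The last uses (3) and data processing. Now divide by $N$ and let $\epsilon\to0$. ∎

*Proof of the lower bound in Theorem 2(a).* For each $t$, let $Z_t$ attain the common information of the pair $(X_t,Y_t)$. Draw it from this pair, conditionally independently of everything else.

Since $X_t\to Z_t\to Y_t$, the same joint law arises if Alice draws $Z_t$ from $X_t$ and announces it, and Bob then draws $Y_t$ from $Z_t$. Thus $(F,Z^n)$ is the transcript of an $(N,0)$ code with the same distortion. By (2),

$$
\begin{aligned}
NR_\infty(D+\epsilon)&\le I(U^N,S^N;F)+I(U^N,S^N;Z^n|F)\\
&\le N\epsilon+I(X^n,Y^n;Z^n)\\
&\le N\epsilon+\sum_{t=1}^n I(X_t,Y_t;Z_t)\\
&\le N\epsilon+nC_{\rm W}.
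\end{aligned}
$$

The second and third lines hold because $Z^n$ is obtained from $(X^n,Y^n)$ through a product channel. Again let $\epsilon\to0$. ∎

### 3.2 The Direct Part of Theorem 1

We first observe that leakage can be removed by spending an equal amount of reliable key.

**Lemma 1.** *If some $(N,n)$ code has distortion at most $D$ and leakage $\ell$, then $\lambda^*(D)\le(n+\ell/C)/N$. No additional public messages are needed.*

*Proof.* Let $F_1,\ldots,F_t$ be the messages, and let $\Theta=(U^N,S^N)$. Run $r$ independent copies of the code in parallel, and write $r$-tuples in boldface.

In place of $\mathbf F_j$, its sender transmits two bin indices, with rates

$$H(F_j|F^{j-1},\Theta)+\delta\qquad\text{and}\qquad I(F_j;\Theta|F^{j-1}).$$

These rates sum to $H(F_j|F^{j-1})+\delta$. By random binning [22], the bins can be chosen so that, with error probability tending to zero, $\mathbf F_j$ can be recovered in each of two ways:

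- from both indices and $\mathbf F^{j-1}$;
- from the first index, $\mathbf F^{j-1}$ and $\boldsymbol\Theta$.

The first index is sent in the clear and the second under a one–time pad. The pads have total rate $\ell$. They are delivered in advance by a channel code, at a cost of $r(\ell/C+\delta)$ channel uses.

Consider the ideal run in which every decoding is correct, and let $G$ denote the clear indices. Then

$$H(G)\le r[H(F|\Theta)+t\delta]+o(r),\qquad H(G|\boldsymbol\Theta)\ge rH(F|\Theta)-o(r).$$

The second bound follows from the second recovery property and Fano's inequality. The encrypted indices are independent of $(G,\boldsymbol\Theta)$, so the leakage is at most $rt\delta+o(r)$.

The actual run differs from the ideal one with probability $o(1)$. This changes the distortion by $o(1)$ and, by (1), the leakage by $o(r)$. Let $r\to\infty$ and then $\delta\to0$. ∎

Applied to an optimal interactive code with $n=0$, Lemma 1 gives the upper bound in Theorem 2(a).

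Now let $P_X$ achieve capacity, let $P_Y$ be the induced output law, and delete the letters of probability zero. Put

$$L_1(x,y)=\frac{P_{Y|X}(y|x)}{P_Y(y)},\qquad L(x^n,y^n)=\prod_{t=1}^n L_1(x_t,y_t).$$

We write $E$ for expectation under the joint law of input and output. We write $E_0$ for expectation when they are independent with the same marginals.

Let $\varphi(u)=u\ln u-u+1$. Optimality of $P_X$ means that $E_0\varphi(L_1(x,Y))=C$ for every remaining $x$. For $u\ge0$ we have the elementary inequalities

$$(\sqrt u-1)^2\le\varphi(u),\qquad u\ln^2u\le(u-1)^2\le2\max\{1,u\}\varphi(u).$$

Since $L_1(x,y)\le1/P_X(x)$, a channel with at most $a$ inputs satisfies

$$E_0\big(\sqrt{L_1(x,Y)}-1\big)^2\le C\quad\text{for every }x, \tag{5}$$

$$E\ln^2L_1(X,Y)\le E_0\big(L_1(X,Y)-1\big)^2\le2aC. \tag{6}$$

A function $f(x^n,y^n)$ defines an operator $g\mapsto E_0[f(X^n,\cdot)g(X^n)]$ from $L^2(P_X^n)$ to $L^2(P_Y^n)$. Its operator norm is denoted by $\|f\|$. The next lemma is where the noisiness of the channel is used.

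**Lemma 2.** *For all integers $n,M\ge2$, there is a function $p:\mathcal X^n\times\mathcal Y^n\to[0,1]$ such that*

$$p\ge\frac{L}{L+M}\qquad\text{and}\qquad\Big\|p-\frac1M\Big\|\le2\sqrt{C(1+nC)} .$$

*Proof.* Let $q=L/(L+M)$ and $\bar q(y^n)=E_0q(X^n,y^n)$. Since $E_0L(X^n,y^n)=1$, we have $\bar q\le1/M$. Define

$$\gamma=\frac{1-1/M}{1-\bar q}\in[0,1],\qquad p=1-\gamma(1-q).$$

Then $q\le p\le1$ and $p-1/M=\gamma\cdot(q-\bar q)$, where $\gamma$ depends only on $y^n$. It therefore suffices to bound the norm of $q$ on functions of mean zero.

We express $q$ as a mixture of product kernels. Write $z=\frac12+is$. The Fourier identity $\int e^{ist}\,ds/\cosh(\pi s)=1/\cosh(t/2)$ gives

$$q=\int_{-\infty}^{\infty}\frac{M^{-z}L^{z}}{2\cosh(\pi s)}\,ds, \tag{7}$$

with the convention $0^z=0$. The operator of $L^z$ is $T_s^{\otimes n}$, where $T_s$ is the operator of $L_1^z$.

The positive semidefinite operator $A=T_s^*T_s$ has kernel

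$$A(x,x')=E_0\big[u^{1-z}(u')^{z}\big],\qquad u=L_1(x,Y),\quad u'=L_1(x',Y).$$

In particular, its trace is 1. Taylor's formula gives, for $r>0$,

$$|r^z-1-z(r-1)|\le|z(z-1)|\int_1^r(r-t)t^{-3/2}\,dt=\Big(\frac12+2s^2\Big)(\sqrt r-1)^2 .$$

Apply this with $r=u'/u$ and multiply by $u$. The result extends by continuity to $u=0$ and $u'=0$. Since $E_0u=E_0u'=1$, the bound (5) yields

$$|A(x,x')-1|\le\Big(\frac12+2s^2\Big)E_0\big(\sqrt u-\sqrt{u'}\big)^2\le(2+8s^2)C\triangleq\delta_s .$$

Hence $\|A-\Pi\|\le\delta_s$, where $\Pi$ is the projection onto the constants.

Let $\alpha\in(0,1]$ be the largest eigenvalue of $A$, with unit eigenvector $v$. By Weyl's inequality, all other eigenvalues are at most $\delta_s$. Moreover,

$$\alpha(I-\Pi)v=(I-\Pi)(A-\Pi)v,$$

so $\|(I-\Pi)v\|\le\delta_s/\alpha$.

If $g$ is a unit vector of mean zero in $L^2(P_X^n)$, then

$$|\langle g,v^{\otimes n}\rangle|^2\le1-|\langle1,v\rangle|^{2n}\le n\delta_s^2/\alpha^2 .$$

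On the orthogonal complement of $v^{\otimes n}$, the operator $A^{\otimes n}$ has norm at most $\delta_s$. Consequently,

$$\|T_s^{\otimes n}g\|^2\le\alpha^{n-2}n\delta_s^2+\delta_s\le(2+8s^2)^2\,C(1+nC).$$

Substitute this in (7), and use $|M^{-z}|\le1$ and $\int(2+8s^2)\,ds/(2\cosh\pi s)=2$. ∎

We next use $p$ to let Bob look up one entry of a table. The capacity spent will not depend on the number of entries.

**Lemma 3.** *Fix integers $a,m\ge1$ and $M\ge2$, and reals $\tau\ge1$ and $\delta>0$. Put $\beta=\ln M+2\tau+1$. There is $c_0>0$ such that every channel with at most $a$ inputs and $0<C\le c_0$ admits a protocol with $n\le\beta/C$ channel uses and two public messages, with the following properties. For every table $w:[m]\to[M]$ held by Alice and every index $j\in[m]$ held by Bob:*

*(i) Bob outputs $w(j)$, except with probability at most $2a\beta/\tau^2+e^{-\tau}$;*

*(ii) the law of the public messages is within distance $\delta$ of a law that does not depend on $(w,j)$.*

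*The same holds when Bob has the table and Alice has the index.*

*Proof.* Assume $C\le1$, and take $n=\lceil(\ln M+2\tau)/C\rceil$. Then $n\ge2$ and $nC\le\beta$. Let $p$ be as in Lemma 2, and let $K$ be an integer to be chosen below. The protocol has four steps.

1. Alice sends $X^n\sim P_X^n$ over the key channel.
2. Bob draws $\sigma$ uniformly from $[K]$. He publishes an $m\times K$ array $\mathbf y$ whose cell $(j,\sigma)$ contains $Y^n$. All other cells contain independent samples from $P_Y^n$.
3. Alice publishes an $m\times K$ array $\mathbf b$ of answers, drawn independently for each cell. In cell $(i,\kappa)$, she answers $w(i)$ with probability $p(X^n,\mathbf y_{i\kappa})$. Otherwise she answers uniformly among the other $M-1$ labels.
4. Bob outputs $\mathbf b_{j\sigma}$.

*Reliability.* The error probability is

$$E[1-p(X^n,Y^n)]\le E\frac{M}{L+M}\le\Pr\{\ln L\le\ln M+\tau\}+e^{-\tau}.$$

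The mean of $\ln L$ is $nC\ge\ln M+2\tau$. By (6), its variance is at most $2a\beta$. Chebyshev's inequality gives (i).

*Secrecy.* Consider first a *null experiment*, in which all cells of $\mathbf y$ are independent samples from $P_Y^n$, independent also of $X^n$. Alice answers by the same rule.

Relative to the null experiment, the true law of $(X^n,\mathbf y)$ has density

$$\frac1K\sum_{\kappa=1}^K L(X^n,\mathbf y_{j\kappa}).$$

Given $X^n$, the summands are i.i.d. with mean 1. By (6), $E_0L^2\le(1+2aC)^n\le e^{2a\beta}$. The two experiments are therefore within distance $\frac12\sqrt{e^{2a\beta}/K}$. Choose $K$, independently of the channel, so that this is at most $\delta/2$.

Now compare the null law of $(\mathbf y,\mathbf b)$ with the *reference law*, under which $\mathbf y$ has i.i.d. cells and $\mathbf b$ is uniform and independent of $\mathbf y$. The reference law does not depend on $(w,j)$.

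Let $\Delta=p-1/M$. If $\pi$ and $\tilde\pi$ are the laws of the answer to a candidate $y^n$ under the inputs $x^n$ and $\tilde x^n$, then a direct calculation gives

$$M\sum_b\pi(b)\tilde\pi(b)=1+\frac{M^2}{M-1}\,\Delta(x^n,y^n)\,\Delta(\tilde x^n,y^n).$$

Write $1+\Gamma(x^n,\tilde x^n)$ for the average of this expression over $y^n\sim P_Y^n$. It lies in $[0,M]$.

In the null experiment the cells are independent given $X^n$. So the chi–square divergence of the null law from the reference law is

$$\chi^2=E\big[1+\Gamma(X^n,\tilde X^n)\big]^{mK}-1\le mKM^{mK-1}E|\Gamma|,$$

where $X^n$ and $\tilde X^n$ are independent copies.

The function $\Gamma$ is the kernel of $\frac{M^2}{M-1}\Delta^*\Delta$. Since $|\Delta|\le1$, the Hilbert–Schmidt norm of $\Delta$ is at most 1. Thus

$$E|\Gamma|\le2M\|\Delta^*\Delta\|_{\rm HS}\le2M\|\Delta\| .$$

Lemma 2 now gives

$$\chi^2\le4mKM^{mK}\sqrt{C(1+\beta)} .$$

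For all sufficiently small $C$, this is at most $\delta^2$. The distance from the reference law is then at most $\frac12\sqrt{\chi^2}\le\delta/2$, which proves (ii).

For the last assertion, Alice hides $X^n$ among samples from $P_X^n$, and Bob answers using the same function $p$. The proof is unchanged, with $\Delta\Delta^*$ in place of $\Delta^*\Delta$. ∎

*Proof of Theorem 1(b).* Choose $D'\in(D_{\min},D)$ such that $R_{U|S}(D')<R\triangleq R_{U|S}(D)+\epsilon/4$.

For all large $k$, the conditional rate–distortion theorem provides a code of length $k$ with distortion at most $D'$. Its encoder is a map $f:\mathcal U^k\times\mathcal S^k\to[M]$, with $M=\lceil e^{kR}\rceil$. Its decoder is a function of the index and of $S^k$.

Alice cannot evaluate $f(U^k,S^k)$, but she can tabulate $w(\cdot)=f(U^k,\cdot)$. Apply Lemma 3 to this table, with $m=|\mathcal S|^k$, $j=S^k$ and $\tau=k\epsilon/4$. Bob passes the retrieved entry to the decoder. Fix $k$ so large that $\tau\ge1$ and

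$$d_{\max}\Big(\frac{2a\beta}{\tau^2}+e^{-\tau}\Big)\le D-D',\qquad\frac{\beta+1}{k}\le R_{U|S}(D)+\epsilon .$$

Then take $\delta$ so small that $\ln2+\delta k\ln(|\mathcal U||\mathcal S|)\le1$. None of these choices depends on the channel.

For $C\le c_0$, we obtain a $(k,n)$ code with distortion at most $D$. By (1), its leakage is at most 1. Lemma 1 gives

$$\lambda^*(D)\,C\le\frac{nC+1}{k}\le\frac{\beta+1}{k}\le R_{U|S}(D)+\epsilon. \qquad∎$$

### 3.3 Attaining the Common Information in Theorem 2

Part (a) shows that the supremum in part (b) is at most $C_{\rm W}$. For the opposite inequality we need a simple fact: to read an entry of a random table without a key, one must nearly disclose its address.

**Lemma 4.** *Let $U$ and $S$ be independent, and let $U$ include a uniformly random function $\Phi:\Omega\to\{0,1\}$. Suppose that a $(1,0)$ code with transcript $T$ lets Bob output a pair $(\omega,v)$ with $\Pr\{v\ne\Phi(\omega)\}\le D$. Then*

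$$H(\omega|T)\le\ln2+4D\ln|\Omega|+\ln\big(1+8I(\Phi;T)\big).$$

*Proof.* Let $\mathcal E_T$ be the set of addresses $e$ for which $\Pr\{\Phi(e)=1|T\}$ differs from $1/2$ by at least $1/4$. The entries of $\Phi$ are independent, so Pinsker's inequality gives $E|\mathcal E_T|\le8I(\Phi;T)$.

Given $T$, the pair $(\omega,v)$ is independent of $\Phi$. Whenever $\omega\notin\mathcal E_T$, Bob therefore errs with conditional probability at least $1/4$. Hence $\Pr\{\omega\notin\mathcal E_T\}\le4D$. Now condition on the indicator of this event and apply Jensen's inequality. ∎

*Proof of Theorem 2(b).* Fix an input distribution. Let $P$ be the resulting law of $(X,Y)$, and let $C_P$ be its common information. Fix $\delta\in(0,1/8)$.

For all large $k$, the Slepian–Wolf theorem [22] provides cyclic groups $\mathcal A,\mathcal B$ and maps

$$\phi:\mathcal X^k\to\mathcal A,\qquad\psi:\mathcal Y^k\to\mathcal B,\qquad g:\mathcal A\to\mathcal X^k$$

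with the following properties. With $\Omega=\mathcal A\times\mathcal B$,

$$kH(X,Y)\le\ln|\Omega|\le k[H(X,Y)+\delta],\qquad H\big(\phi(X^k),\psi(Y^k)\big)\ge k[H(X,Y)-\delta].$$

In addition, $P^k(\mathcal T)\ge1-\delta$. Here $\mathcal T$ is the set of pairs $(x^k,y^k)$ such that $g(\phi(x^k))=x^k$ and the joint type is within distance $\delta$ of $P$.

*The source and the distortion measure.* Let $A\in\mathcal A$, $B\in\mathcal B$ and $\Phi:\Omega\to\{0,1\}$ be independent and uniform. Put $U=(A,\Phi)$ and $S=B$.

A reproduction is a triple $(\omega,y^k,v)$. Its distortion is 0 if $v=\Phi(\omega)$ and

$$\omega=\big(A+\phi(x^k),\,B+\psi(y^k)\big)\quad\text{for some }x^k\text{ with }(x^k,y^k)\in\mathcal T .$$

Otherwise its distortion is 1. Thus $D_{\min}=0$, and we take $D=\delta$.

*With the key channel.* Alice sends $X^k\sim P_X^k$. The parties announce $\omega_1=A+\phi(X^k)$ and $\omega_2=B+\psi(Y^k)$, and then Alice announces $\Phi(\omega)$. Bob outputs $(\omega,Y^k,\Phi(\omega))$.

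The distortion is at most $\delta$. The leakage is at most

$$\ln|\Omega|+\ln2-H\big(\phi(X^k),\psi(Y^k)\big)\le2k\delta+\ln2 .$$

By Lemma 1,

$$\lambda^*(\delta)\le k+(2k\delta+\ln2)/C. \tag{8}$$

*Without a key.* Consider any $(1,0)$ code with distortion at most $\delta$ and transcript $T$, and let $\mathcal I=I(U,S;T)$. Write Bob's output as $(\omega,\tilde Y^k,v)$, and put $\tilde X^k=g(\omega_1-A)$.

Given $T$, the variable $A$ is independent of Bob's output. Hence $\tilde X^k$ and $\tilde Y^k$ are independent given $(T,\omega)$. When the distortion is zero, $(\tilde X^k,\tilde Y^k)$ belongs to $\mathcal T$ and, together with $\omega$, determines $(A,B)$.

Let $J$ be uniform on $[k]$ and independent of everything else, and put $Z=(T,\omega,J)$. By Fano's inequality and subadditivity,

$$H(A,B|T,\omega)\le kH(\tilde X_J,\tilde Y_J|Z)+\ln2+\delta\ln|\Omega| .$$

Here $\tilde X_J\to Z\to\tilde Y_J$ is a Markov chain, and the law of $(\tilde X_J,\tilde Y_J)$ is within distance $2\delta$ of $P$.

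Let $\Psi(\delta)$ be the maximum of $H(X',Y'|Z)$ over all triples with these two properties. One may take $|\mathcal Z|\le|\mathcal X||\mathcal Y|$ [12]. By compactness, $\Psi(\delta)\to H(X,Y)-C_P$ as $\delta\to0$.

Lemma 4 now gives

$$
\begin{aligned}
\mathcal I&\ge\ln|\Omega|-H(\omega|T)-H(A,B|T,\omega)\\
&\ge(1-5\delta)kH(X,Y)-k\Psi(\delta)-2\ln2-\ln(1+8\mathcal I).
\end{aligned}
$$

Since $U$ and $S$ are independent, $R_\infty(\delta)$ is the infimum of $\mathcal I$. Therefore

$$\liminf_{k\to\infty}\frac{R_\infty(\delta)}{k}\ge(1-5\delta)H(X,Y)-\Psi(\delta).$$

Combine this with (8), let $\delta\to0$, and take the supremum over $P_X$. ∎

## 4 Discussion

### 4.1 When Is Separation Optimal?

By Theorem 2(b), separation is optimal for all sources and distortion measures if and only if $C_{\rm W}=C$.

This condition fails for every binary symmetric channel with crossover probability $\theta\in(0,1/2)$. Indeed, Wyner's formula [12] for the uniform input gives

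$$C_{\rm W}\ge C+2[h(\theta)-h(\theta_1)],\qquad\theta_1=\tfrac12\big(1-\sqrt{1-2\theta}\big)<\theta .$$

For $\theta=0.1$, one channel use can replace about $0.87$ perfect key bits, although the capacity is about $0.53$ bits.

There is an equally simple answer when the source is fixed.

**Corollary 1.** *For $D>D_{\min}$, the equality $\lambda^*(D)=R_\infty(D)/C$ holds for every key channel if and only if $R_{\rm WZ}(D)=R_{U|S}(D)$.*

*Proof.* By Theorems 1 and 2(a), the equality holds for every channel if and only if $R_\infty(D)=R_{U|S}(D)$. This is certainly so when $R_{\rm WZ}(D)=R_{U|S}(D)$.

Conversely, suppose that $R_\infty(D)=R_{U|S}(D)$. Minimize $I(U;T|S)+I(S;T|U)$ over *all* $T$ jointly distributed with $(U,S)$ for which some function of $(S,T)$ has distortion at most $D$. The support lemma bounds the alphabet of $T$, so the minimum is attained.

Every transcript in the definition of $R_\infty(D)$ is admissible, since Bob's output can be made deterministic given $(S,T)$ without increasing the distortion. So the minimum is at most $R_{U|S}(D)$.

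The first term alone is at least $R_{U|S}(D)$. The minimizer must therefore have $I(S;T|U)=0$. It is then a Wyner–Ziv auxiliary variable of rate $R_{U|S}(D)$. ∎

For example, the doubly symmetric binary source under Hamming distortion has a strict rate loss whenever $D$ lies strictly between zero and the crossover probability [20]. For this source, every sufficiently noisy binary key channel outperforms a noiseless one of the same total capacity.

### 4.2 An Unbounded Gain

Let $U$ consist of $m$ fair bits, and let $S$ be uniform on $[m]$ and independent of $U$. Let the distortion be the indicator that $V$ differs from the $S$-th bit. For $0<D<1/4$,

$$R_{U|S}(D)=\ln2-h(D).$$

On the other hand, Lemma 4 with $\omega=S$, together with $I(U,S;T)\ge\ln m-H(S|T)$, gives

$$R_\infty(D)+\ln\big(1+8R_\infty(D)\big)\ge(1-4D)\ln m-\ln2 .$$

Identical keys thus need a rate that grows like $\ln m$. For each $m$, a sufficiently noisy binary symmetric channel needs a total capacity of less than one bit.

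### 4.3 The Role of the Assumptions

*The return link.* Suppose that only Alice may speak. Then $T=(F,Y^n)$ satisfies $T\to U^N\to S^N$, and

$$I(U^N;T|S^N)\le I(U^N;F)+I(U^N,F;Y^n)\le N\epsilon+nC .$$

The Wyner–Ziv converse gives $\lambda C\ge R_{\rm WZ}(D)$, and separation attains this bound. So the conclusion of [3] survives the introduction of side information. It is Bob's single reply that overturns it.

*The confidentiality of Bob's data.* Suppose that only $U^N$ has to be concealed. Bob can then publish a Slepian–Wolf index of $S^N$, at rate $H(S|U)+\delta$. As in Lemma 1, this reveals at most $N\delta+o(N)$ about $U^N$. Alice now knows $S^N$, and separation attains $R_{U|S}(D)$. This is optimal, since (4) uses only the secrecy of $U^N$.

*The bound on the input alphabet.* This cannot be omitted from Theorem 1(b). Consider a $q$-ary erasure channel that delivers its input with probability $\theta$. It has $C=\theta\ln q$ and $C_{\rm W}\le C+h(\theta)$. If $\theta\to0$ with $\ln q\sim\theta^{-1/2}$, then $C\to0$ while $C_{\rm W}/C\to1$. By Theorem 2(a), the required total capacity tends to $R_\infty(D)$.

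### 4.4 General Transformations and Securing the Reproduction

Lemma 3 is not tied to a distortion criterion. Let Alice also produce an output, $V'$. Prescribe any joint law for $(U,S,V',V)$ that extends the law of the source, and put

$$\Xi=I(U,V';S,V)-I(U;S).$$

Call a $(k,n)$ code an *$\epsilon$-secret simulation* if the law of $(U^k,S^k,V'^k,V^k,F)$ is within distance $\epsilon$ of a law with two properties: the quadruples are i.i.d. as prescribed, and $F$ is independent of them.

**Theorem 3.** *(a) For every integer $a$, every $\epsilon>0$ and all sufficiently large $k$, there is $c_0>0$ with the following property. Every channel with at most $a$ inputs and $0<C\le c_0$ admits an $\epsilon$-secret simulation with $nC\le k(\Xi+\epsilon)$.*

*(b) For every channel, every $\epsilon$-secret simulation satisfies*

$$nC\ge k\big[\Xi-2\epsilon\ln(|\mathcal U||\mathcal V'|)\big]-2\ln2 .$$

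*Proof.* For (b), the bound (3) gives

$$H(U^k,V'^k|F)-H(U^k,V'^k|S^k,V^k,F)\le kI(U;S)+nC .$$

Apply (1) to each of the two entropies.

For (a), we use the reverse Shannon theorem [23], [14]. It states that, given finite–valued common randomness, a memoryless channel with i.i.d. input can be simulated with vanishing total variation error by a message of any rate above its mutual information. When both terminals know some side information, applying this separately to each of its values gives the conditional mutual information.

First simulate $P_{V'|US}$ from Bob to Alice, with side information $U^k$, at a rate slightly above $I(S;V'|U)$. Alice draws the "common" randomness *privately*. Bob tabulates the message he would send for every value of that randomness and of $U^k$. Alice retrieves the correct entry by Lemma 3.

Next simulate $P_{V|USV'}$ from Alice to Bob in the same way, with side information $S^k$, at a rate slightly above $I(U,V';V|S)$. The two informations sum to $\Xi$.

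In both applications, take $\tau$ to be a small multiple of $k$. The retrieval error then tends to zero as $k\to\infty$. Given everything that precedes a retrieval, its output and messages are jointly close to the correct entry and an independent sample of the reference law. The distance is at most the retrieval error plus $\delta$.

Choose $k$ large and $\delta$ small, and then choose $c_0$. The triangle inequality completes the proof. ∎

In this limit, then, a very noisy key can be converted into any other secret correlation at the price of its mutual information.

Theorem 3 also bears on the problem of concealing the reproduction, posed in [3, Section 4.4]. Take $S$ and $V'$ to be constant. By (1), a total capacity arbitrarily close to $I(U;V)$ makes the normalized equivocation of the reproduction arbitrarily close to $H(V)$. Lemma 1 then removes the remaining leakage about the source at an arbitrarily small further cost. It does so without giving the eavesdropper any additional information.

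Thus, under perfect secrecy of the source, the bounds $\lambda C\ge I(U;V)$ and $H(V^N|F)\le NH(V)$ of [3] are approached simultaneously by very noisy keys. This uses a return link, a randomized receiver and unlimited public rate, so it does not settle the one–way problem of [3].

### 4.5 Open Questions

We have determined $\lambda^*(D)$ for noiseless channels, in the very noisy limit, and for sources without a rate loss. For a general fixed source and a fixed noisy channel, we have only the bounds of Theorems 1(a) and 2(a).

The endpoint $D=D_{\min}$ is not covered, because the retrieval error in Lemma 3 is small but does not vanish for a fixed channel. The threshold $c_0$ given by the proof is extremely small, and the public rate is very large. It would be interesting to know how much of the gain survives when that rate is limited, and what the optimal tradeoff is when a positive leakage rate is allowed.
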